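\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\ego}{{\bf ego}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Nash}{\mathrm{Nash}}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\par\noindent{\bf Proof.} }{\hfill$\square$\par\medskip}

\begin{document}
\title{Paying to Know Early: Exponential Thresholds and Nash Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Aldous's gossip game, $n$ agents pay to call one another at Poisson times, and the $j$'th to learn an item earns $R(j/n)$, with $R$ decreasing and integrable. We consider symmetric Nash equilibria in which every item reaches everyone. Their payoff is $E[\xi R(U)]$, where $U$ is an agent's normalized rank and $\xi$ is the Exponential amount of exposure the agent needs in order to learn the item. On the complete graph agents learn in the order of their thresholds $\xi$, so Aldous's formula for the limit equilibrium follows from the law of large numbers, without any theory of first passage percolation.

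The same identity shows that such equilibria are asymptotically efficient on the two-dimensional torus in three cases: nearest neighbor calls only, additional long range calls whose cost tends to infinity, and costs superlinear in distance. We do not settle the sharp torus rates that Aldous predicted.
\end{abstract}

\section{Introduction}
When news is worth more to those who hear it first, people may spend much of its value in racing each other. Aldous \cite{aldous} modeled this as a game on a network. He found that the race consumes a fixed fraction of the value on the complete graph, and a vanishing fraction on the grid. His arguments, offered as outlines, begin by finding the limit behavior of a first passage percolation process. In this paper we find the equilibrium cost first, exactly and for finite $n$. On the complete graph very little then remains to be done.

\subsection{The general framework}
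There are $n$ agents. Items appear at rate $1$, each at a uniform random agent, its {\em source}. A caller pays for the call and learns whatever the called agent knows. The $j$'th agent to learn an item earns $R(j/n)$, where $R$ is nonincreasing on $(0,1]$ and
\[ R(1-)=R(1)=0, \qquad 0<\bar R:=\int_0^1R(u)\,du<\infty . \]
We allow $R$ to be unbounded and to have jumps, and write $r(u)\,du$ for the measure $-dR$.

A {\em strategy} assigns a Poisson rate to each permitted type of call. An agent's {\em payoff} is the mean reward from one item minus the cost of calls per unit time. An {\em equilibrium} is a strategy such that, when all use it, no single agent \ego\ can gain by changing to any other strategy. As in \cite{aldous}, we consider only common strategies under which each item reaches everyone.

Our networks are transitive, so an agent's rank is uniform on $\{1,\dots,n\}$. The mean reward is therefore $n^{-1}\sum_jR(j/n)$, which is at most $\bar R$ and tends to $\bar R$. Equilibria are called {\em efficient}, {\em wasteful} or {\em totally wasteful} according as their payoff tends to $\bar R$, to a limit in $(0,\bar R)$, or to $0$.

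\subsection{Methodology}
We use Sellke's construction \cite{sellke} of an epidemic, in which each agent has an Exponential threshold and learns the item when its accumulated exposure reaches that threshold. Calling $\lambda$ times as often is the same as dividing one's threshold by $\lambda$. So to differentiate \ego's reward we need only differentiate the density $\lambda e^{-\lambda s}$.

\subsection{Summary of results}
\subsubsection{The complete graph}
{\bf Model.} Calls cost $1$. A strategy is the rate $\theta$ of calls to a uniform random other agent.

\begin{result}[sections \ref{sec-id} and \ref{sec-cg}]\label{res-cg}
As soon as $R(2/n)>0$ there is exactly one equilibrium $\theta_n^{\Nash}$, and
\begin{equation}\label{cg}
\lim_{n\to\infty}\theta_n^{\Nash}=\int_0^1(1+\log(1-u))R(u)\,du=\int_0^1r(u)g(u)\,du ,
\end{equation}
where $g(u)=-(1-u)\log(1-u)$. The limit lies in $(0,\bar R)$, so the equilibrium is wasteful.
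\end{result}

\subsubsection{The torus}
{\bf Models.} The $n=N^2$ agents occupy the $N\times N$ torus, with its graph distance.
\begin{itemize}
\item[(a)] The only type of call is to a random neighbor, at cost $1$.
\item[(b)] There are also calls to a random non-neighbor, at cost $c_N\to\infty$.
\item[(c)] For each $d$ there are calls to a random agent at distance $d$, at cost $c(d)$. Here $c$ is nondecreasing, $c(1)=1$ and $c(d)/d\to\infty$.
\end{itemize}

\begin{result}[section \ref{sec-torus}]\label{res-torus}
In each of (a), (b), (c), every sequence of equilibria with $N\to\infty$ is efficient. In (a) there is exactly one equilibrium for each large $N$.
\end{result}

\subsubsection{Scope}
There is no numbered theorem in \cite{aldous}. We take its main theorem to be the explicit formula (\ref{cg}), numbered (5) there, and we prove this in full. Result \ref{res-torus} adds rigorous proofs of efficiency on the torus, but it falls short of the claims of \cite{aldous} in two ways.
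\begin{itemize}
\item It does not give the sharp rates \cite[(6), (42)]{aldous}, whose derivations there rest on unproved local limits. Section \ref{sec-rate} recovers the first of them, conditionally.
\item In (c), Aldous assumes only $c(d)\uparrow\infty$, whereas we need superlinear growth.
\end{itemize}
Like Aldous, we do not prove that equilibria exist in (b) and (c).

\section{The threshold identity}\label{sec-id}
Suppose agent $x$ calls agent $y$ at rate $\nu_{xy}$. Follow one item. Write $T_x$ for the time at which $x$ learns it, and $U_x$ for the rank of $x$ divided by $n$. Give the agents independent Exponential(1) {\em thresholds} $\xi_x$, independent of the source. The source learns at time $0$, and any other agent $x$ learns when its {\em exposure}
\[ \sum_y\nu_{xy}\,(t-T_y)^+ \]
reaches $\xi_x$. By lack of memory, an uninformed $x$ then learns at rate $\sum_{y\ \mathrm{informed}}\nu_{xy}$, so this is the correct process.

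Fix a strategy used by all agents. Let $\xi$ and $U$ be \ego's threshold and normalized rank, and put
\[ K(R)=E[(1-\xi)R(U)] . \]

\begin{lemma}\label{lem-id}
(i) $0\le K(R)\le\bar R$.

(ii) At an equilibrium the cost per unit time is $K(R)$, and so the payoff is $E[\xi R(U)]$.

(iii) On the complete graph and in model (a), $K(R)$ does not depend on the common rate $\theta>0$. If $R(2/n)>0$ then $\theta=K(R)$ is the unique equilibrium.
\end{lemma}

\begin{proof}
Freeze the source and the other agents' thresholds. Since \ego\ affects nobody before learning the item, \ego's reward is a nonnegative, nonincreasing step function $f(\xi)$. If \ego\ multiplies all its rates by $\lambda>0$, its mean reward becomes
\[ \Phi(\lambda)=Ef(\xi/\lambda)=E\int_0^\infty f(s)\,\lambda e^{-\lambda s}\,ds, \qquad\text{whence}\qquad \Phi'(1)=K(R). \]
Now $f$ is a constant plus a nonnegative combination of indicators $1_{(0,a]}$, and such an indicator contributes $1-e^{-\lambda a}$ to the integral. So $\Phi$ is concave and nondecreasing. This gives $K(R)\ge0$, and plainly $K(R)\le ER(U)\le\bar R$.

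At an equilibrium with cost $C$, the function $\Phi(\lambda)-\lambda C$ is maximized at $\lambda=1$. Hence $C=K(R)$.

In (iii), changing the common rate merely rescales time. When the source is someone \ego\ calls, $f$ falls from $R(2/n)>0$ to $R(1)=0$, so $K(R)>0$. Every deviation is a multiple $\lambda\theta$, and $\lambda=0$ earns no more than the limit $\lambda\downarrow0$. By concavity, $\lambda=1$ maximizes $\Phi(\lambda)-\lambda\theta$ exactly when $\theta=K(R)$.
\end{proof}

The functional $K$ is linear, and the proof of (i) applies to any nonnegative, nonincreasing, integrable function. So for the truncation $R_b=\min(R,b)$ we have, uniformly in $n$ and in the strategy,
\begin{equation}\label{trunc}
0\le K(R)-K(R_b)\le\int_0^1(R-b)^+\,du\ \longrightarrow\ 0\qquad(b\to\infty).
\end{equation}

\section{The complete graph}\label{sec-cg}
\subsection{Proof of Result \ref{res-cg}}
By Lemma \ref{lem-id} the unique equilibrium is $\theta_n^{\Nash}=K(R)$. All uninformed agents have the same exposure, so {\em they learn in the order of their thresholds}. Thus, given $\xi$ and given that \ego\ is not the source, \ego's rank is $2+\mathrm{Binomial}(n-2,\,1-e^{-\xi})$. By the law of large numbers $U\to1-e^{-\xi}$ in probability, and this limit is uniform on $(0,1)$.

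A monotone function is continuous almost everywhere. So for bounded $R$, dominated convergence gives
\[ K(R)\to E[(1-\xi)R(1-e^{-\xi})]=\int_0^1(1+\log(1-u))R(u)\,du , \]
and (\ref{trunc}) extends this to unbounded $R$. Since $g(u)=\int_0^u(1+\log(1-s))\,ds$, Fubini's theorem gives the second form in (\ref{cg}). Finally $0<g(u)<u$ on $(0,1)$ and $\bar R=\int_0^1u\,r(u)\,du$, so the limit lies in $(0,\bar R)$. \hfill$\square$

\subsection{Finitely many rewards}
The same observation solves the game for each $n$. For $j\ge2$ the agent of rank $j$ holds the $(j-1)$'st smallest of $n-1$ thresholds. So the equilibrium payoff is exactly
\begin{equation}\label{exact}
\frac1n\sum_{j=1}^nh_jR(j/n),\qquad h_1=1,\qquad h_j=\sum_{i=1}^{j-1}\frac1{n-i}\quad(j\ge2).
\end{equation}
Suppose the first $k$ recipients get $n/k$ each, where $2\le k\le n/2$, so that the mean reward is $1$. Then (\ref{exact}) lies between $1/k$ and $1/k+2k/n$. For fixed $k$ we recover the limit $1/k$ of \cite[section 2.1]{aldous}. Whenever $k\to\infty$ with $k=o(n)$, the equilibrium is totally wasteful.

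\section{The $N\times N$ torus}\label{sec-torus}
The mechanism here is the opposite one. Nearby agents have independent thresholds but nearly equal rewards, so a reward cannot be correlated with its owner's threshold.

Identify the torus with a box centered at $0$ in $\mathbb Z^2$, and let $\nu_N(z)$ be the rate at which $x$ calls $x+z$. We need two lemmas, whose proofs are deferred to sections \ref{sec-range} and \ref{sec-window}.

\begin{lemma}\label{lem-range}
In (a), (b) or (c), any sequence of equilibria has a subsequence along which $\nu_N$ converges in $\ell^1(\mathbb Z^2)$ to a finitely supported $\nu$.
\end{lemma}

\begin{lemma}\label{lem-window}
If $\nu_N$ converges in $\ell^1(\mathbb Z^2)$ to a finitely supported $\nu$, then for each fixed $t$
\[ E\,\#\{z:\ T_0<T_z\le T_0+t\}=o(n). \]
\end{lemma}

\subsection{Proof of Result \ref{res-torus}}
By Lemma \ref{lem-id} and (\ref{trunc}), it suffices to show that $K(R_b)\to0$ for each $b$. We may do so along a subsequence given by Lemma \ref{lem-range}. Put $\rho_x=R_b(U_x)$, and set $R=0$ beyond $1$.

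Let $y$ be a neighbor of $x$. Suppose $x$ deviates by making extra calls to random neighbors at a fixed rate $\varepsilon$, while $T$ and $U$ still refer to the original process. After time $T_y$, the first extra call to $y$ comes after an independent Exponential($\varepsilon/4$) delay $\tau$. So the new normalized rank of $x$ is at most $\min(U_x,U')$, where
\[ U'=n^{-1}\big(1+\#\{z:\ T_z\le T_y+\tau\}\big). \]
The deviation costs $\varepsilon$ and is not profitable, so $E(R_b(U')-\rho_x)^+\le\varepsilon$.

By Lemma \ref{lem-window}, $U'-U_y\to0$ in probability. Since $U_y$ is asymptotically uniform and $R_b$ is bounded and continuous almost everywhere, $E|R_b(U')-\rho_y|\to0$. Hence $\limsup_NE(\rho_y-\rho_x)^+\le\varepsilon$. As $\varepsilon$ is arbitrary and $x,y$ may be interchanged, boundedness gives
\[ \|\rho_x-\rho_y\|_2\to0 . \]

Now fix $m$ and take consecutive agents $x_1,\dots,x_m$ in a row. The variables $1-\xi_{x_i}$ are independent with mean $0$ and variance $1$. By symmetry and Cauchy--Schwarz,
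\begin{align*}
K(R_b)&=\frac1m\sum_iE[(1-\xi_{x_i})\rho_{x_i}]\\
&\le E\Big[\rho_{x_1}\cdot\frac1m\sum_i(1-\xi_{x_i})\Big]+\max_i\|\rho_{x_i}-\rho_{x_1}\|_2\ \le\ \frac b{\sqrt m}+o(1).
\end{align*}
Let $N\to\infty$ and then $m\to\infty$. \hfill$\square$

\subsection{Long calls die out: proof of Lemma \ref{lem-range}}\label{sec-range}
By Lemma \ref{lem-id} the equilibrium cost is at most $\bar R$. So the rate of neighbor calls is bounded, and in (b) the rate of other calls is at most $\bar R/c_N\to0$. This settles (a) and (b).

In (c), let $\theta_N(d)$ be the rate of calls at distance $d$. Since $\sum_{d\ge L}\theta_N(d)\le\bar R/c(L)$, a subsequence of $(\theta_N)$ converges in $\ell^1$ to some $\theta$, and $\nu_N$ converges with it. We must show that $S=\{d:\theta(d)>0\}$ is finite.

Suppose $S$ is nonempty and pick $d_0\in S$, odd if possible. The step $(1,1)=(d_0,0)+(1-d_0,1)$ is a sum of two steps of length $d_0$, as are the other diagonal steps. If $d_0$ is odd, a step of length $d_0$ also changes parity. So any $z$ at distance $d\in S$ from $0$ is joined to $0$ by at most $2(d+d_0)+1$ steps of length $d_0$. For large $N$ each such step is crossed at rate at least $\theta(d_0)/(8d_0)$. Therefore, for a constant $A$ not depending on $d$,
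\[ E\big[(T_0-T_z)^+\mid\text{history up to time }T_z\big]\le Ad\qquad\text{for large }N. \]

Let the agent at $0$ make extra calls at distance $d$, at rate $\varepsilon$. They help only if one of them goes to some $z$ during $(T_z,T_0)$, and the first such call yields a reward of at most $R(U_z)$. So the mean gain in reward is at most
\[ \varepsilon\max_{|z|=d}E[(T_0-T_z)^+R(U_z)]\le\varepsilon Ad\,\bar R . \]
The mean reward is determined by a finite jump chain, so it is a differentiable function of each positive rate. For large $N$ we have $\theta_N(d)>0$, so at equilibrium its derivative in this rate equals $c(d)$. Thus $c(d)\le A\bar Rd$ for all $d\in S$. Since $c(d)/d\to\infty$, the set $S$ is finite. \hfill$\square$

\subsection{The window is long: proof of Lemma \ref{lem-window}}\label{sec-window}
If $\nu=0$, each uninformed agent learns at rate at most $\|\nu_N\|_1\to0$, and the lemma follows from the strong Markov property at $T_0$. So assume $\nu\ne0$. We adapt an argument of Pemantle and Peres \cite{pp}.

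Give the undirected edges $xy$ independent Exponential lengths $V_{xy}$ with rates $\nu_N(x-y)$. The rates are symmetric, so we may take $T_x=\dist(s,x)$, where $s$ is the source and $\dist$ is shortest path length. Let $\Lambda=\sup_N\|\nu_N\|_1$. A sum of independent Exponentials with rates $a_1,\dots,a_m$ is at most $\ell$ with probability at most $a_1\cdots a_m\ell^m/m!$. Summing over paths,
\begin{equation}\label{paths}
E\,\#\{\text{self-avoiding $m$-step paths from $0$ of length}\le\ell\}\le(\Lambda\ell)^m/m! .
\end{equation}
In particular the ball of radius $\ell$ about $0$ has mean size at most $e^{\Lambda\ell}$.

List the vertices $0=x_1,x_2,\dots$ in order of $\dist(0,\cdot)$, and let $q_j\le j\Lambda$ be the total rate of the edges leaving $\{x_1,\dots,x_j\}$. Fix $k\ge3$ and put $B=\{x_1,\dots,x_k\}$. By lack of memory,
\[ \sigma_k:=\dist(0,x_k)=\sum_{j<k}\eta_j/q_j , \]
where the $\eta_j$ are independent Exponential(1) variables, independent of the list. As $N\to\infty$ the transition probabilities of the list converge. So $(q_j)_{j<k}$ converges in law to its analog for the rates $\nu$ on $\mathbb Z^2$. There every $q_j$ is positive, so $\sigma_k$ is tight.

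Let $Z$ be an independent uniform vertex and let $\mathcal A=\{T_0<T_Z\le T_0+t\}$. We must show $P(\mathcal A)\to0$. Split according to whether the shortest path from $s$ to $Z$ meets $B$.

\medskip\noindent{\bf The path meets $B$}, say at $w$. Then $T_w\ge T_0-\sigma_k$, so on $\mathcal A$ we have $\dist(w,Z)=T_Z-T_w\le t+\sigma_k$. Hence $\dist(0,Z)\le t+2\sigma_k$. By tightness and (\ref{paths}), this has probability $o(1)$.

\medskip\noindent{\bf The path avoids $B$.} Let $\mathcal G$ be generated by $s$, $Z$, $x_1,\dots,x_k$, the lengths of edges with no end in $B$, and the remainders $\dist(0,x)+V_{xy}-\sigma_k$ for $x\in B$, $y\notin B$. By lack of memory, $(\eta_j)_{j<k}$ is independent of $\mathcal G$.

In the present case $T_Z$ equals the distance $Y$ from $s$ to $Z$ using only vertices outside $B$. Splitting paths from $0$ to $s$ at their last exit from $B$ gives $T_0=\sigma_k+X$. Both $X$ and $Y$ are $\mathcal G$-measurable, so $\mathcal A$ confines $\sigma_k$ to a $\mathcal G$-measurable interval of length $t$. By Fourier inversion, the density of $\sigma_k$ given $\mathcal G$ is at most
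\[ I_k=\frac1{2\pi}\int_{-\infty}^\infty\prod_{j<k}(1+\omega^2/q_j^2)^{-1/2}\,d\omega . \]
The integrand is at most $(1+\omega^2/(4\Lambda^2))^{-1}$, so $I_k$ is a bounded continuous function of $(q_j)$.

\medskip
Combining the two cases, $\limsup_NP(\mathcal A)\le t\,EI_k$, with $I_k$ now computed on $\mathbb Z^2$. By dominated convergence $EI_k\to0$ as $k\to\infty$, provided $\sum_jq_j^{-2}=\infty$ almost surely.

To check this, apply (\ref{paths}) on $\mathbb Z^2$ with $\ell=m/(3\Lambda)$, where the bound is at most $(e/3)^m$. By Borel--Cantelli, for large $m$ every vertex in the ball of radius $m/(3\Lambda)$ is reached in fewer than $m$ steps. Steps have bounded range, so this ball has $O(m^2)$ vertices. Hence $\liminf_k\sigma_k^2/k>0$. On the other hand, Cauchy--Schwarz and the strong law for $\eta_j^2$ give, for every $J$,
\[ \limsup_k\sigma_k^2/k\le2\sum_{j\ge J}q_j^{-2} . \]
So the tails of the series do not tend to $0$, and it diverges. \hfill$\square$

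\section{Complements}
\subsection{The nearest neighbor rate, conditionally}\label{sec-rate}
In model (a), scale time so that each edge has rate $1$, and run the process with \ego\ never learning. Let $Q(t)$ count the informed agents, and let \ego's neighbors learn at times $T_*+\tau_i$, where $\min_i\tau_i=0$. In the true process \ego\ learns at time $T_*+D$, where $\sum_i(D-\tau_i)^+=\xi$. Put $U^0=(1+Q(T_*))/n$, or $U^0=1/n$ if \ego\ is the source. Assume $R\in C^1[0,1]$, and assume the following two statements, {\em which we do not prove}.
\begin{itemize}
\item In finite-dimensional distributions, $\big((\tau_i),\,U^0,\,(Q(T_*+t)-Q(T_*))/N\big)$ converges to some $\big((\tau_i^\infty),\,W,\,Vt\big)$ with $V>0$. This is the local limit posited in \cite[(21)]{aldous}.
\item $N(U-U^0)$ is bounded in $L^2$.
\end{itemize}
Define $D^\infty$ from $(\tau_i^\infty)$ and an independent $\xi$, as above. Since $U^0$ is independent of $\xi$, Lemma \ref{lem-id} and uniform integrability give
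\[ N\theta_N^{\Nash}=E\big[(\xi-1)\,N(R(U^0)-R(U))\big]\ \to\ E[(\xi-1)\,r(W)\,VD^\infty] . \]
As $W$ is uniform, the limit is $\int_0^1r(u)\tilde g(u)\,du$ with $\tilde g(u)=E[(\xi-1)VD^\infty\mid W=u]$. This function is positive because $D^\infty$ is strictly increasing in $\xi$. Under these assumptions we have thus recovered the rate \cite[(6)]{aldous}.

\subsection{Related literature}
The game, formula (\ref{cg}) and the predictions of efficiency are due to Aldous \cite{aldous}. So are two ideas used in section \ref{sec-torus}: that cheap calls to a neighbor suffice when the window is long, and that a bound on marginal gain prices out long calls.

The thresholds come from Sellke \cite{sellke}, and differentiating a density instead of a sample path is the likelihood ratio method \cite{glynn}. Apart from the free first place given to the source, the complete graph game is the nested lottery contest of Clark and Riis \cite{cr96,cr98}. The harmonic sums in (\ref{exact}) are familiar in that setting, and we claim no novelty for them. See Fu and Lu \cite{fulu} for the description of that contest as a ranking of noisy performances, and Schweinzer and Segev \cite{ss} for its equilibria. What we add is the threshold identity for the gossip game, which holds on any transitive network, and its use in the proofs above.

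Conditioning on the order of growth and showing that $\sum q_j^{-2}$ diverges is the method of Pemantle and Peres \cite{pp}. Chatterjee and Durrett \cite{cd} analyze a continuum version of the spread of one item in model (b), without the game. The hypotheses of section \ref{sec-rate} concern the growth rate of the informed set over bounded time intervals. Damron, Hanson and Lam \cite{dhl} study the closely related size of its boundary.

\end{document}
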